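# Network Inference from Timestamps for a Fixed Number of Mixed Cascade Models with Paired or Independent Seeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Fake and true news spread over the same network with different transmission probabilities, and recorded cascades carry no labels. Sharma et al. (2020) described this setting as a mixture of Independent Cascade models. Their learning guarantee requires the outcome of every edge in every cascade, whereas platforms record who became active and when. We show that discrete activation times suffice, for any fixed number of types and on any unknown directed network.

We assume that mixing weights and edge failure probabilities are at least inverse polynomial, and that seeds are chosen independently of the type. We also need one of two seed conditions. Either every single user and every pair of users starts a cascade with inverse polynomial probability, or users are seeded independently at non-degenerate rates that do not saturate the network.

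Under these assumptions, a polynomial-time algorithm outputs a list of models, one of which approximates every parameter. The types need not be separated. With independent seeds, the algorithm returns a single accurate model whenever every two types differ, by an inverse polynomial amount, on a large enough constant number of disjoint edges. With one seed per cascade, the list must be exponentially long in the worst case. The exponents in our upper bounds grow very quickly with the number of types.

## 1 Introduction

Limiting the spread of fake news requires knowing which users and links carry it. Expert verification is slow, so this knowledge has to come mostly from cascades whose veracity is unknown. Sharma, He, Seo and Liu (2020) formalized the task through the mixture of Independent Cascade models (MIC), in which each cascade has a hidden type and each type has its own edge probabilities.

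Their theory and their algorithm use different data. The learnability theorem assumes that the complete live-edge graph is observed, including edges that the cascade never tried. The data then form a mixture of product distributions, to which the algorithm of Feldman, O'Donnell and Servedio (2008) applies. The expectation maximization procedure that they run on Twitter uses only activation times, and has no recovery guarantee. In this work we prove such a guarantee for activation times, with a different algorithm.

The obstacle is interference between seeds. Product-mixture methods need the correlation between two edges $(u,v)$ and $(u',v')$. Both edges are tried when $u$ and $u'$ are seeds, but so are $(u,v')$ and $(u',v)$, and timestamps do not say which attempt succeeded. The desired correlation is therefore multiplied by two unknown factors, which depend on the hidden type and change from one pair of edges to the next. We use Ramsey's theorem to show that a constant number of well-chosen users is enough to cancel these factors.

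### 1.1 Contributions and Outline

All positive results concern a fixed number $k$ of types, discrete time, and type-independent seeds. Mixing weights and edge failure probabilities are at least a parameter $\tau$, and running times are polynomial in $1/\tau$.

- We show that timestamps alone yield a polynomial list containing an accurate model, under either seed condition of Section 3 (Theorem 1). No separation between types, connectivity or degree bound is needed.
- We recover a single model, without labels, when every two types differ by $\tau$ on $s(k)$ disjoint edges (Theorem 2). This requires non-saturating independent seeds, or that all seed sets of size at most $s(k)$ occur with probability at least $\tau$.
- We show that the restrictions on seed pairs, on failure probabilities and on disjointness cannot simply be dropped (Proposition 1).
- We derive guarantees for influence functions, for node and edge interventions, and for selecting the fake component with logarithmically many verified cascades (Corollary 1).

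## 2 Related Work

For a single Independent Cascade model, network inference from timestamps was analyzed by Netrapalli and Sanghavi (2012) and by Narasimhan, Parkes and Singer (2015). Chen, Sun, Zhang and Zhang (2021) recover all edge probabilities from the first diffusion step under independent, non-saturating seeds. Our condition (I) is their assumption, imposed on each type.

Heterogeneous diffusion has been modeled by Yang and Zha (2013), Wang et al. (2014), and Yuan, Huang and Adeel (2025), among others. The closest recovery theorem is due to Hoffmann, Basu, Goel and Caramanis (2020). They learn a mixture of two graphs from single-seed cascades that record who infected whom. The two weights must be separated on every common edge, and the graph must be connected and either undirected or of minimum out-degree three. We allow any fixed $k$, arbitrary directed graphs and no attribution of infections, but we need cascades with several seeds. The two results are thus incomparable, and Proposition 1 shows that the extra seeds are necessary at our level of generality.

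Several of our tools come from the study of product mixtures. Guessing a few coordinates and solving linear equations for the rest is the method of Feldman et al. (2008), and Lemma 2 is a variant of it. Lemma 6 follows the robust identifiability argument of Chen and Moitra (2019). Isolating components with products of separating coordinates is standard; see Gordon and Schulman (2022) and Gordon et al. (2024). These works use the joint moments of arbitrary small sets of coordinates, which timestamps do not provide. The new ingredients here are Lemma 3 and the alignment argument in the proof of Theorem 2.

## 3 Diffusion Mixture Model

**Independent Cascade (IC) Model:** Let $V$ be a set of $n$ users. Each ordered pair $u\ne v$ has a probability $p_{uv}$, which is zero for non-edges. A seed set $S$ is active at step 0. A user $u$ activated at step $t$ has one chance to activate each inactive $v$ at step $t+1$, and succeeds independently with probability $p_{uv}$ (Kempe, Kleinberg and Tardos 2003). The influence $\sigma_\theta(S)$ is the expected final number of active users under $\theta=(p_{uv})$.

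**Cascade:** An observed cascade consists of the activation step of each activated user, and nothing else.

### 3.1 Mixture of Independent Cascades

There are $k\ge2$ types, with weights $\pi_1,\dots,\pi_k$ and parameters $\theta_i=(p^i_{uv})$. Each cascade draws $S$ from an unknown distribution $\mathbb P$. It independently draws a hidden type $i$ from $\pi$, and then spreads according to $\theta_i$. For a known $\tau\in(0,1/2]$, which may shrink with $n$, we assume
$$\pi_i\ge\tau\quad\text{and}\quad p^i_{uv}\le1-\tau\qquad\text{for all }i,u,v.\tag{1}$$

**Seed conditions:** We use one of the following.

- **(P$_a$) Paired seeds.** Every user $u$ has $\mathbb P(S=\{u\})\ge\tau$. Among any $a+1$ users, some two have $\mathbb P(S=\{u,u'\})\ge\tau$. Otherwise $\mathbb P$ is arbitrary. When $a=1$, all pairs occur.
- **(I) Independent seeds.** Each $u$ is a seed independently, with unknown probability $q_u\in[\tau,1-\tau]$. The seeds do not saturate the network: $\prod_{u\ne v}(1-q_up^i_{uv})\ge\tau$ for every type $i$ and user $v$.

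**Problem Formulation:** A $k$-type model is *$\epsilon$-accurate* if, after relabeling its types, every weight and every edge probability is within $\epsilon$ of the truth. We seek such a model, or a short list containing one, from independent unlabeled cascades.

## 4 Diffusion Analysis

We first ask what unlimited data fail to reveal.

**Proposition 1.**

(a) *Suppose no seed set in the support of $\mathbb P$ contains two users of a set $I$, where $|I|=a\le n/2$. For $k=2$ and $\tau\le1/4$, a list that contains a $1/10$-accurate model with probability $1-\delta$ needs $(1-\delta)(n-a)^a$ entries in the worst case.*

(b) *If edge probabilities may equal one, then for $k=2$, even $n$ and any $\mathbb P$, such a list needs $(1-\delta)2^{n/2-1}$ entries in the worst case.*

(c) *For $k=3$ there are two different models that satisfy (1) with $\tau=1/8$ and have the same cascade law for every seed set. In each of them, every two types differ by at least $1/8$ on $2(n-2)$ edges.* (Proof in Appendix.)

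By (a), lists are unavoidable without separation, and single seeds force exponentially long ones. Now consider seed distributions on sets of size at most two, in which all singletons occur and all nonzero probabilities are inverse polynomial. For these, part (a) and Theorem 1 give a characterization. Polynomial lists exist for all models satisfying (1) exactly when the graph of seed pairs has bounded independence number.

## 5 Unsupervised Diffusion Network Inference

### 5.1 Learnability

**Theorem 1.** *Fix $k$ and $a$. Assume (1), and either (P$_a$) or (I). For any $\epsilon,\delta\in(0,1/2)$, Algorithm 1 outputs a list of $(n/\tau\epsilon)^{O_{k,a}(1)}$ models that contains an $\epsilon$-accurate one with probability at least $1-\delta$. It uses*
$$(n/\tau\epsilon)^{k^{O(k^2)}}\log(1/\delta)$$
*unlabeled cascades and runs in time $(n/\tau\epsilon)^{O_{k,a}(1)}\log(1/\delta)$.* (Proof in Appendix.)

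**Theorem 2.** *For every $k$ there is a constant $s=s(k)$ with the following property. Assume (1). Assume also either (I), or that every nonempty set of at most $s$ users is the seed set with probability at least $\tau$. Suppose that for every two types $i\ne i'$ there are $s$ edges, no two sharing a user, on which $|p^i_{uv}-p^{i'}_{uv}|\ge\tau$. Then a single $\epsilon$-accurate model can be found with probability at least $1-\delta$, using $(n/\tau\epsilon)^{O_k(1)}\log(1/\delta)$ unlabeled cascades and time.* (Proof in Appendix.)

The number of distinguishing edges in Theorem 2 does not grow with the network. Proposition 1(c) explains why they must be disjoint.

### 5.2 Parameter Estimation

**Notation:** Vectors in $\mathbb R^k$ are indexed by types, and their products are coordinatewise. We write $\|\cdot\|$ for the maximum norm and $\langle x\rangle_\beta=\sum_i\beta_ix(i)$. Let
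$$f_{uv}=(1-p^i_{uv})_{i\le k}\in[\tau,1]^k .$$
The *row* of user $z$ is $(f_{zv})_v$, and its *column* is $(f_{uz})_u$. For disjoint $U,W\subseteq V$, define
$$\mu(U,W)=\Big\langle\prod_{u\in U}\prod_{v\in W}f_{uv}\Big\rangle_\pi .$$
This is the probability that seed set $U$ activates nobody in $W$ at step 1.

A vector $y$ is *$(\eta,B)$-spanned* by a family $T$ if $\|y-\sum_{t\in T}c_tt\|\le\eta$ for some coefficients with $\sum_t|c_t|\le B$.

**Derivation and algorithm:** A vector that is spanned by known vectors can be decoded from its correlations with them.

**Lemma 1.** *Let $\beta\in[b,1]^k$ with $b>0$ and $\sum_i\beta_i\le1$. Let $y\in[0,1]^k$ be $(\eta,B)$-spanned by $T\subseteq[0,1]^k$, with $B\ge1$. Suppose $\hat\beta,\hat t\in[0,1]^k$ and $\hat m_t$ are within $\xi$ of $\beta$, $t$ and $\langle yt\rangle_\beta$. Among the points $x\in(\xi\mathbb Z)^k\cap[0,1]^k$ with*
$$|\langle x\hat t\rangle_{\hat\beta}-\hat m_t|\le4k\xi\quad\text{for all }t\in T,$$
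*choose one minimizing $\langle x^2\rangle_{\hat\beta}$. Such a point exists, and $\|x-y\|^2\le(2\eta+18kB\xi)/b$.*

This yields short lists whenever enough pairwise correlations are available.

**Lemma 2.** *Let $\beta$ be as in Lemma 1, let $y_1,\dots,y_N\in[0,1]^k$, and let $\gamma\in(0,1)$. Let $H$ be a graph on $[N]$ with no independent set of size $a+1$. There is $\xi=(b\gamma/2k)^{O(k)}$ with the following property. From estimates of $\langle y_jy_l\rangle_\beta$ within $\xi$ for all edges $jl$ of $H$, one can compute in time $(N/\xi)^{O_{k,a}(1)}$ a list containing a $\gamma$-approximation of $(\beta,y_1,\dots,y_N)$.*

Lemma 2 applies to each row, through $\mu(\{z\},\{v,v'\})$, and to each column, through $\mu(\{u,u'\},\{z\})$. Combining all of these lists would give exponentially many models. The next lemma shows that constantly many rows and columns suffice.

Let $H$ now be a graph on $V$. Let $(u_1,v_1),(u_2,v_2),\dots$ be ordered pairs that involve distinct users; we call them *anchors*. For users $u\ne v$ outside the anchors, define the family
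$$T(u,v)=\Big\{f_{u_lv}\prod_{w\in W}f_{uw}f_{u_lw}\ :\ \{u,u_l\}\in H,\ W\subseteq\{v_1,v_2,\dots\},\ |W|\le k\Big\}.$$
Every factor here lies in the row or column of an anchor user. The member $t$ indexed by $(l,W)$ satisfies
$$\langle f_{uv}\,t\rangle_\pi=\mu(\{u,u_l\},W\cup\{v\}).\tag{2}$$

**Lemma 3 (Anchors).** *There is a constant $r=r(k,a)$ with the following property. Suppose $H$ has no independent set of size $a+1$. Let $0<\eta\le\tau/4k$ and $B=\eta^{-(4k+4)^{k^2}}$. Then there are fewer than $r$ anchors such that every $f_{uv}$, with $u$ and $v$ outside the anchors, is $(\eta,B)$-spanned by $T(u,v)$.*

> **Algorithm 1: MIC parameter estimation from timestamps**
>
> **Input:** unlabeled cascades. **Output:** a list of models.
>
> Set $\eta=\tau\epsilon^2/4k$, take $B$ from Lemma 3, and set $\xi=\tau\epsilon^2/(36kB)$.
>
> 1. Under (P$_a$), let $H$ contain the pairs that occur as the seed set with frequency at least $\tau/2$. Under (I), let $H$ be complete and set $a=1$.
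> 2. Estimate $\mu(U,W)$ for each singleton or pair $U\in H$ and each $|W|\le k+1$.
> 3. List candidates for every row and column by Lemma 2, with $\gamma=\xi/(2k+1)$.
> 4. Enumerate all choices of fewer than $r$ anchors, a candidate row and column for each anchor user, and $\hat\pi$ from a $\xi$-net of the simplex. For each choice:
>    - Copy the entries that involve an anchor user, preferring the row in case of conflict.
>    - Decode every other $f_{uv}$ by Lemma 1 and (2). Discard the choice if some entry has no feasible point.
>    - Clip all entries to $[\tau,1]$ and add the model to the list.

**Relaxation to large seed sets:** Under (I), a typical cascade may have a linear number of seeds, so small seed sets may never appear. Step 2 can still be carried out.

**Lemma 4.** *Assume (1) and (I). For any constant $s$, all $\mu(U,W)$ with $|U|\le s$ and $|W|\le2k$ can be estimated within $\xi\in(0,1/2)$, with probability $1-\delta$. This takes $(n/\tau\xi)^{\mathrm{poly}(k,s)}\log(1/\delta)$ cascades and, for fixed $k$ and $s$, polynomial time.*

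## 6 Influence and Intervention Analysis

In (b) and (c) below, total variation refers to the joint law of the seed set $S\sim\mathbb P$ and the cascade.

**Corollary 1.** *Under the assumptions of Theorem 1, each of the following is achieved in polynomial time with probability $1-\delta$.*

(a) *Some model in a polynomial list satisfies $|\sigma_{\hat\theta_i}(S)-\sigma_{\theta_i}(S)|\le\epsilon$ for every type and every seed set, also after blocking any set of users and edges. Under the assumptions of Theorem 2, the list is a single model.*

(b) *Unlabeled cascades yield a single MIC model within total variation $\epsilon$ of the true mixture.*

(c) *Given also $O_{k,a}(\epsilon^{-2}\log(n/\tau\epsilon\delta))$ independent cascades verified to have type $i$, one obtains an IC model within total variation $\epsilon$ of type $i$.* (Proof in Appendix.)

Part (a) gives the influence bound that Sharma et al. obtained from complete live-edge graphs. It also covers seed sets and blocking patterns that never occur in the data.

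## 7 Conclusion

Under (1) and either paired or non-saturating independent seeds, timestamps suffice to list-learn a mixture of a fixed number of IC models in polynomial time. Under independent seeds, constantly many disjoint distinguishing edges reduce the list to one model.

### 7.1 Discussion and Future Work

The constants $r$ and $s$ are enormous, so Algorithm 1 establishes learnability and is not a practical replacement for expectation maximization. We do not know the best dependence on $k$.

We do not treat continuous delays or seeds that depend on the type. For arbitrary seed distributions, Proposition 1 rules out short parameter lists. It does not settle whether the cascade law itself can be learned from timestamps in polynomial time.

## Appendix

### Proof for Proposition 1

(a) Take equal weights. Give probability $1/2$ to every edge from $I$ to $V\setminus I$, and include no other edges. For a map $h:I\to V\setminus I$, change each edge $(u,h(u))$ to have probabilities $(1/4,3/4)$ under the two types.

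A cascade tries at most one changed edge. Averaged over the type, this edge succeeds with probability $1/2$, independently of all the others. So all $(n-a)^a$ models have the same cascade law. Any two of them are $1/4$ apart under every relabeling, so a list entry is $1/10$-accurate for at most one. Choosing $h$ uniformly at random gives the bound.

(b) Take equal weights and users $u_j,v_j$ for $j\le n/2$. Give $(u_j,v_l)$ probability one for $l\ne j$. Give $(u_j,v_j)$ probabilities $(1/4,3/4)$ or $(3/4,1/4)$, fixing the choice for $j=1$.

Two seeds among the $u_j$ activate every $v_l$. One such seed tries only one type-dependent edge. So the $2^{n/2-1}$ models have the same law, and we conclude as in (a).

(c) Take equal weights. Only $u_1$ and $u_2$ have outgoing edges, and these go to all other users $v$. Put $f_{u_1v}=(\frac12,\frac14,\frac18)$. Put $f_{u_2v}=(\frac14,\frac18,\frac12)$ in the first model and $f_{u_2v}=(\frac18,\frac12,\frac14)$ in the second.

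The two versions of $f_{u_2v}$ are permutations of each other. So are the two products $f_{u_1v}f_{u_2v}$, namely $(\frac18,\frac1{32},\frac1{16})$ and $(\frac1{16},\frac18,\frac1{32})$. Hence the laws agree for every seed set. The row of $u_1$ fixes the labels, so the models are different. ∎

### Proofs for Lemmas 1 and 2

*Proof of Lemma 1.* A grid point within $\xi$ of $y$ is feasible. Comparing the minimizer $x$ with this point gives
$$\langle x^2\rangle_\beta\le\langle y^2\rangle_\beta+4k\xi .$$
Feasibility of $x$ gives $|\langle(x-y)t\rangle_\beta|\le7k\xi$ for all $t\in T$. Since $y$ is spanned by $T$, it follows that $|\langle(x-y)y\rangle_\beta|\le\eta+7kB\xi$. Therefore
$$b\|x-y\|^2\le\langle(x-y)^2\rangle_\beta=\langle x^2\rangle_\beta-\langle y^2\rangle_\beta-2\langle(x-y)y\rangle_\beta\le2\eta+18kB\xi.\qquad∎$$

**Lemma 5.** *Let $0<\eta\le1$. In any sequence $y_0,\dots,y_k\in[0,1]^k$, some vector is $(\eta,k(k/\eta)^k)$-spanned by its predecessors.*

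*Proof.* Take a nontrivial relation $\sum_jc_jy_j=0$. Put $L=k/\eta$, and choose $j$ maximizing $|c_j|L^j$. Then $|c_l/c_j|\le1/L$ for $l>j$, and $|c_l/c_j|\le L^k$ for $l<j$. Solve the relation for $y_j$ and drop the later terms. This costs at most $k/L=\eta$. ∎

*Proof of Lemma 2.* Put $\eta=b\gamma^2/4$, $B=k(k/\eta)^k$ and $\xi=b\gamma^2/(36kB)$. Select indices one at a time, for as long as some unselected $y_j$ is not $(\eta,B)$-spanned by the vectors of its selected neighbors in $H$.

By Lemma 5, the selected set contains no clique of size $k+1$. It also contains no independent set of size $a+1$. By Ramsey's theorem, its size is bounded in terms of $k$ and $a$.

The algorithm enumerates this set, together with grid values for its vectors and for $\beta$. It decodes every other $y_j$ by Lemma 1. For the correct guess, the error is at most $\gamma$. ∎

### Proof for Lemma 3

Start with no anchors. While some pair $(u,v)$ violates the conclusion, append it as the next anchor. Suppose this produces $r$ anchors, and write $g_{jl}=f_{u_jv_l}$. For large enough $r$, we show that some $g_{jj}$ was already spanned when it was appended, which is a contradiction.

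**Step 1: a homogeneous subsequence.** Put $\lambda_0=\eta$ and $\lambda_{h+1}=\lambda_h^{4k+4}$. For $j<l$, consider the differences
$$g_{jl}(i)-g_{jl}(i')\quad\text{and}\quad g_{lj}(i)-g_{lj}(i'),\qquad i<i'.$$
There are fewer than $k^2$ of them. So for some $h<k^2$, none has absolute value in $(\lambda_{h+1},\lambda_h]$. Color the pair $\{j,l\}$ by three pieces of data:

- whether $\{u_j,u_l\}\in H$;
- the least such $h$;
- for each difference, whether it is above $\lambda_h$, below $-\lambda_h$, or at most $\lambda_{h+1}$ in absolute value.

There are at most $2k^23^{k^2}$ colors. By Ramsey's theorem, a large enough $r(k,a)$ gives a monochromatic set of size $\max\{k(k+1),a+1\}$. Its users $u_j$ cannot be independent in $H$, so they form a clique. Keep $k(k+1)$ of these indices and renumber them $1,2,\dots$ in order. Write $\lambda=\lambda_h$ and $\lambda'=\lambda_{h+1}$.

**Step 2: rounding.** Call two types *lower-tied* if they differ by at most $\lambda'$ in the entries $g_{jl}$ with $j>l$. Define *upper-tied* in the same way for $j<l$. Both are equivalence relations, because $2\lambda'\le\lambda$.

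Fix a representative of each class. In every off-diagonal entry, replace each type's value by that of its representative, using the relation for that side of the diagonal. The resulting vectors $\tilde g_{jl}\in[\tau,1]^k$ are within $\lambda'$ of $g_{jl}$. On each side of the diagonal, tied types now have equal values. Untied types differ by more than $\lambda$, with the same sign in every entry.

A *block* is a maximal set of types that are both lower-tied and upper-tied. Every off-diagonal $\tilde g_{jl}$ is constant on blocks.

**Step 3: canceling the interference.** Let $l<j$ be multiples of $k$. For $m<j$ with $m\ne l$, put $y_m=\tilde g_{jm}\tilde g_{lm}$. We claim that any two blocks differ by at least $\tau\lambda$ in at least $k-1$ of the vectors $y_m$.

- If the blocks are not lower-tied, take any $m<l$. Both factors lie below the diagonal, so they order the two blocks in the same way and cannot cancel.
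- If the blocks are lower-tied, they are not upper-tied. Take any $l<m<j$. The first factor is equal on the two blocks, and the second differs by more than $\lambda$.

Fix a block $J$. By the claim, we can assign distinct indices $m(J')$ to the other blocks $J'$, so that $y_{m(J')}$ separates $J$ from $J'$ by at least $\tau\lambda$. The indicator vector of $J$ is then
$$\prod_{J'\ne J}\frac{y_{m(J')}-y_{m(J')}(J')}{y_{m(J')}(J)-y_{m(J')}(J')}.$$
This is a multilinear polynomial in the $y_m$ of degree at most $k-1$. The absolute values of its coefficients sum to at most $(2/\tau\lambda)^{k-1}$.

The vector $1/(\tilde g_{jl}\tilde g_{lj})$ is constant on blocks and at most $\tau^{-2}$. Hence
$$\frac1{\tilde g_{jl}\tilde g_{lj}}=\sum_Wc_W\prod_{m\in W}y_m,\qquad\sum_W|c_W|\le B_1:=k\tau^{-2}(2/\tau\lambda)^{k-1},$$
where $W\subseteq[j-1]\setminus\{l\}$ and $|W|\le k-1$. Multiplying through by $\tilde g_{lj}\tilde g_{jl}g_{ll}$ gives
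$$g_{ll}=\sum_Wc_W\;\tilde g_{lj}\,(\tilde g_{jl}\,g_{ll})\prod_{m\in W}\tilde g_{jm}\tilde g_{lm}.$$

Without the tildes, each product on the right belongs to $T(u_j,v_j)$. It uses the user $u_l$ and the columns indexed by $W\cup\{l\}$, all of which precede $j$. Each product has at most $2k$ rounded factors. So $g_{ll}$ is $(2k\lambda'B_1,B_1)$-spanned by the family available when anchor $j$ was appended.

**Step 4: the contradiction.** Apply Lemma 5 to the $k+1$ diagonal entries whose indices are multiples of $k$. Some $g_{jj}$ is $(\eta/2,B_0)$-spanned by the earlier ones, where $B_0=k(2k/\eta)^k$. By Step 3, $g_{jj}$ is then $(\eta/2+2k\lambda'B_0B_1,\;B_0B_1)$-spanned by the family available when it was appended.

Since $\lambda\le\eta\le\tau/4k$, both $B_0$ and $B_1$ are at most $\lambda^{-2k-1}$. Hence
$$2k\lambda'B_0B_1\le2k\lambda^2\le\eta/2\qquad\text{and}\qquad B_0B_1\le1/\lambda'\le B .$$
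So $g_{jj}$ was $(\eta,B)$-spanned, contrary to its selection. ∎

### Proof for Lemma 4

**Lemma 6.** *Let $\nu\in\mathbb R^K$, and let $z_u\in[1,\infty)^K$ for $u$ in a set $X$ of size at most $n$. Suppose $\prod_{u\in X}z_u\le L$ coordinatewise. Put $M(R)=\langle\prod_{u\in R}z_u\rangle_\nu$. If $|M(R)|\le\xi$ for all $|R|<K$, then $|M(X)|\le(3nL^2)^K\xi$.*

*Proof.* We use induction on $K$. For $K=1$ we have $|M(X)|\le L\xi$. For $K>1$, order $X$ and let $\zeta_u=z_u(K)$. Telescoping gives
$$M(X)=M(\emptyset)\prod_u\zeta_u+\sum_j\Big(\prod_{u<j}\zeta_u\Big)\Big\langle\prod_{u>j}z_u\Big\rangle_{\nu(z_j-\zeta_j)}.$$
The weight vector $\nu(z_j-\zeta_j)$ vanishes in coordinate $K$. Its moment on a set $R\subseteq\{u>j\}$ with $|R|<K-1$ is $M(R\cup\{j\})-\zeta_jM(R)$, which is at most $2L\xi$ in absolute value. By induction,
$$|M(X)|\le L\xi+nL\,(3nL^2)^{K-1}\,2L\xi\le(3nL^2)^K\xi.\qquad∎$$

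*Proof of Lemma 4.* Fix $U$ and $W$, and let $X=V\setminus(U\cup W)$. For $u\notin W$, put
$$x_u=\prod_{v\in W}f_{uv},\qquad d_u=1-q_u+q_ux_u,\qquad z_u=1/d_u\in[1,1/\tau]^k.$$
Let $\beta=\pi\prod_{u\in U}x_u\prod_{u\in X}d_u$, and let $M(R)=\langle\prod_{u\in R}z_u\rangle_\beta$ for $R\subseteq X$.

The quantity $M(R)$ is the probability that nobody in $W$ is activated at step 1, given $U\subseteq S$ and $S\cap(W\cup R)=\emptyset$. For $|R|<2k$, this conditioning event has probability at least $\tau^{s+4k}$, so $M(R)$ can be estimated directly. Our target is $M(X)=\mu(U,W)$.

For $A,C\in[0,1]$ we have
$$(1-q+qAC)-(1-q+qA)(1-q+qC)=q(1-q)(1-A)(1-C)\ge0.$$
Applying this repeatedly gives $d_u(i)\ge\prod_{v\in W}(1-q_up^i_{uv})$. Condition (I) then yields $\prod_{u\in X}z_u\le L:=\tau^{-2k}$. Together with (1), it also yields $\beta_i\ge\tau^{1+2k(s+1)}$.

Let $\gamma\le1/2n$. Apply Lemma 2 to the vectors $\tau z_u$, with the complete graph and accuracy $\tau\gamma$. The resulting list contains some $(\hat\beta,\hat z)$ within $\gamma$ of $(\beta,z)$. Raise all entries of $\hat z$ to at least one. This candidate satisfies $\prod_{u\in X}\hat z_u\le2L$, and its moments $\hat M(R)$ are within $\omega:=4knL\gamma$ of $M(R)$.

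Estimate each $M(R)$ with $|R|<2k$ within $\omega$. Keep any candidate that has $\prod_{u\in X}\hat z_u\le2L$ and matches these estimates within $2\omega$. We have just seen that one exists. Apply Lemma 6 to the $2k$ weights $(\beta,-\hat\beta)$ and the concatenated vectors $(z_u,\hat z_u)$. Every kept candidate satisfies
$$|\hat M(X)-M(X)|\le3\omega\,(12nL^2)^{2k}.$$
This is at most $\xi$ for some $\gamma=(\tau\xi/n)^{\mathrm{poly}(k)}$. Hoeffding's inequality and a union bound over $U,W,R$ give the stated number of cascades. ∎

### Proof for Theorem 1

The required accuracy in Step 2 of Algorithm 1 is the smaller of $\xi$ and the accuracy demanded by Lemma 2. It can be taken to be $\xi'=(\tau\epsilon)^{k^{O(k^2)}}$.

Under (P$_a$), take $O(k\tau^{-1}\xi'^{-2}\log(n/\delta))$ cascades. With probability $1-\delta/2$, every singleton, and every pair of probability at least $\tau$, has frequency at least $\tau/2$. Then $H$ has no independent set of size $a+1$. Conditionally on the seed sets, Hoeffding's inequality gives all the estimates within $\xi'$, with probability $1-\delta/2$. Under (I), Lemma 4 with $s=2$ gives the estimates.

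Consider the iteration of Step 4 that uses the anchors of Lemma 3, $\gamma$-accurate candidates for their rows and columns, and $\hat\pi$ within $\xi$ of $\pi$. The copied entries are accurate. Each member of $T(u,v)$ is a product of at most $2k+1$ such entries, so it is known within $\xi$. By (2) and Lemma 1, every decoded entry has squared error at most
$$(2\eta+18kB\xi)/\tau\le\epsilon^2 .$$
Clipping does not increase the error.

Each iteration makes $O(r)$ choices from sets of size $(n/\tau\epsilon)^{O_{k,a}(1)}$. This bounds both the list size and the running time. ∎

### Proof for Theorem 2

We use the following form of the Littlewood–Offord inequality (Kleitman 1970). If $g$ vectors in Euclidean space have norm at least $c$, then a uniformly random subset sum lies in any given set of diameter less than $c$ with probability at most
$$2^{-g}\binom g{\lfloor g/2\rfloor}\le g^{-1/2}.$$

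**Lemma 7.** *Let $y_v,y'_v\in[0,1]^k$ for $v\in X$. Let $\pi,\pi'$ be probability vectors with $\pi_i\ge\tau$. Suppose that*
$$\Big|\Big\langle\prod_{v\in W}y_v\Big\rangle_\pi-\Big\langle\prod_{v\in W}y'_v\Big\rangle_{\pi'}\Big|\le\xi\quad\text{for all }|W|<2k,$$
*and that every two types differ by at least $\Delta\in(0,1]$ in at least $4k$ of the vectors $y_v$. Put $\kappa=(4/\Delta)^{2k}/\tau$. If $\kappa\xi<1$, there is a permutation $\rho$ such that $|\pi_i-\pi'_{\rho(i)}|$ and $|y_v(i)-y'_v(\rho(i))|$ are at most $\kappa^2\xi$ for all $i$ and $v$.*

*Proof.* Regard the $k$ unprimed and $k$ primed types as points of $[0,1]^X$. Call a primed type *near* $i$ if it differs from $i$ by $\Delta/2$ or more in fewer than $2k$ coordinates.

Suppose no primed type is near $i$. Assign to each of the other $2k-1$ points a distinct coordinate in which it differs from $i$ by at least $\Delta/2$. Multiply the linear factors that vanish at those points. The resulting multilinear polynomial vanishes at all points except $i$. Comparing its two averages gives $\tau(\Delta/2)^{2k-1}\le2^{2k-1}\xi$, contradicting $\kappa\xi<1$.

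By the separation hypothesis, no primed type is near two unprimed types. So nearness defines a permutation $\rho$.

Fix $i$, $j=\rho(i)$ and a coordinate $w$. In the same way, build a polynomial $Q$ that avoids $w$ and vanishes at the remaining $2k-2$ points, with $|Q(i)|\ge(\Delta/2)^{2k-2}$. The moment bounds give
$$|\pi_iQ(i)-\pi'_jQ(j)|\le4^{k-1}\xi,\qquad|\pi_iQ(i)y_w(i)-\pi'_jQ(j)y'_w(j)|\le4^{k-1}\xi.$$
Eliminating $\pi'_jQ(j)$ gives $|y_w(i)-y'_w(j)|\le\kappa\xi$. This holds for every $w$, so $|Q(i)-Q(j)|\le2k\kappa\xi$. The first inequality then gives $|\pi_i-\pi'_j|\le\kappa^2\xi$. ∎

*Proof of Theorem 2.* Put $g=4(2k^3+k!)^2+3$ and $s=4k^3g$. We will choose $\xi=(\tau\epsilon)^{O_k(1)}$ below.

Estimate all $\mu(U,W)$ with $1\le|U|\le s$ and $|W|<2k$ within $\xi/3$, either directly or by Lemma 4. Run Algorithm 1 with accuracy $\xi/(9ks)$. Output any listed model $(\pi',f')$ whose moments match the estimates within $2\xi/3$. The accurate candidate passes this test, and every model that passes has moments within $\xi$ of the truth. We show that any such model is $\epsilon$-accurate.

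**Separating edges.** Put $\varphi=-\ln f$ and $\varphi'=-\ln f'$. Greedily choose a family $\mathcal M$ of edges with no users in common. It consists of $4k$ groups of $g$ edges for each pair of types $\{i,i'\}$. Every edge $e$ in these groups satisfies
$$|\varphi_e(i)-\varphi_e(i')|\ge|f_e(i)-f_e(i')|\ge\tau .$$
There are at most $2k^3$ groups, so $2|\mathcal M|\le s$ and the greedy choice succeeds.

Call a permutation $\rho$ *plausible* if fewer than $g$ edges $e\in\mathcal M$ have $\|\varphi_e-\varphi'_e\circ\rho\|\ge\tau/2$. At most one permutation is plausible. Indeed, if $\rho\ne\bar\rho$, then $\rho(i)=\bar\rho(i')$ for some $i\ne i'$. Each of the $4kg$ edges chosen for $\{i,i'\}$ then counts against $\rho$ or against $\bar\rho$.

**A random seed set.** Fix users $u\ne w$. Delete from $\mathcal M$ the at most two edges that touch them. Let $U$ be a uniformly random subset of the remaining tails. For $U'\in\{U,U\cup\{u\}\}$, put
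$$\Phi_v=\sum_{z\in U'}\varphi_{zv},\qquad\Phi'_v=\sum_{z\in U'}\varphi'_{zv}.$$
Let $\Delta_0=\tau/(5\sqrt{k|\mathcal M|})$. Consider the following bad events for $U'$.

- For a group belonging to $\{i,i'\}$: every remaining head $v$ of the group has $|\Phi_v(i)-\Phi_v(i')|<\Delta_0$.
- For an implausible $\rho$: every remaining head $v$ has $\|\Phi_v-\Phi'_v\circ\rho\|<\Delta_0$.

Each event requires a random subset sum to lie in a fixed cube of Euclidean diameter less than $\tau/2$. In each case, at least $g-2$ summands have norm at least $\tau/2$. Conditioning on the other summands, Kleitman's inequality bounds the probability by $(g-2)^{-1/2}$. There are at most $2(2k^3+k!)<\sqrt{g-2}$ events in total, so some $U$ avoids all of them. Fix such a $U$.

**Alignment.** For each of the two sets $U'$, let $y_v=e^{-\Phi_v}$ and $y'_v=e^{-\Phi'_v}$, where $v$ ranges over the remaining heads and $w$. These vectors lie in $[\tau^s,1]^k$, and their moments are the quantities $\mu(U',W)$ of the two models. Because the first kind of bad event is avoided, Lemma 7 applies with $\Delta=\tau^s\Delta_0$.

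Choose $\xi$ so that $\kappa^2\xi\tau^{-s}<\min\{\Delta_0,\epsilon/2\}$. Lemma 7 gives a permutation $\rho$ with
$$\|\Phi_v-\Phi'_v\circ\rho\|<\min\{\Delta_0,\epsilon/2\}\quad\text{for all these }v .$$
Because the second kind of bad event is avoided, $\rho$ is the unique plausible permutation. It is therefore the same for $U$ and for $U\cup\{u\}$, and it does not depend on $(u,w)$.

Subtracting the two bounds at $v=w$ gives $\|\varphi_{uw}-\varphi'_{uw}\circ\rho\|<\epsilon$, and hence $\|f_{uw}-f'_{uw}\circ\rho\|<\epsilon$. Lemma 7 bounds the error in the weights as well. ∎

### Proof for Corollary 1

Suppose two IC models differ by at most $\epsilon'$ on every edge. Their live-edge graphs can be coupled to coincide with probability at least $1-n^2\epsilon'$. A cascade is a function of the seed set and the live-edge graph, also after blocking. Taking $\epsilon'=\epsilon/n^3$ proves (a).

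For (b) and (c), use minimum-distance selection (Devroye and Lugosi 2001). Let $\mathcal L$ be the list of mixtures in (b), or the list of their components in (c). By the coupling, running Algorithm 1 with accuracy $\epsilon/(7(n^2+k))$ ensures that some $Q^\circ\in\mathcal L$ is within $\epsilon_0=\epsilon/7$ of the target in total variation.

Take $O(\epsilon^{-2}\log(|\mathcal L|/\delta))$ fresh cascades from the target. For each $Q\in\mathcal L$, simulate one cascade from each observed seed set. Consider the events
$$A_{Q,Q'}=\{(S,c):Q(c\mid S)>Q'(c\mid S)\},$$
whose membership is computable from timestamps. With probability $1-\delta$, all real and simulated frequencies of these events are within $\epsilon_0$ of their means.

Output the $Q$ whose largest gap between simulated and real frequencies is smallest. For $Q^\circ$ this gap is at most $3\epsilon_0$. So the output is within $5\epsilon_0$ of the target on $A_{Q,Q^\circ}$. It is therefore within $6\epsilon_0$ of $Q^\circ$ in total variation, and within $7\epsilon_0=\epsilon$ of the target. Rescaling $\delta$ completes the proof. ∎
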